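# MESH-INDEPENDENCE OF SEMISMOOTH NEWTON METHODS FOR ALL BUT COUNTABLY MANY LAVRENTIEV PARAMETERS IN ELLIPTIC CONTROL WITH ANALYTIC NONLINEARITY

Claude

*Autonomous unpublished manuscript*

**Abstract.** Semilinear elliptic optimal control problems with the Lavrentiev-regularized state constraint $y_a\le\varepsilon u+y\le y_b$, where $y_a\le 0\le y_b$, are studied on convex domains. The principal part is symmetric, the nonlinearity $d=d(y)$ is monotone and real analytic, and the desired state is an arbitrary nonzero $L^2$-function. The known mesh-independence principle for the semismooth Newton method assumes strict complementarity of the unknown solution. It is shown that this assumption can be dropped for all but countably many $\varepsilon$: the principle then holds at every stationary point whose Hessian is nonsingular on the inactive set. If $y_a<0<y_b$, then for all $\varepsilon$ outside a set of Hausdorff dimension zero the local contraction factor at such points is at most $C(e+h)^\gamma$, where $e$ is the current error, $h$ is the mesh-size and $\gamma>0$. The proof compares the nearly biactive sets belonging to different values of $\varepsilon$. A strictly convex example shows that exceptional parameters exist at which the principle is false.

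**Key words.** Lavrentiev regularization, mesh independence principle, order of convergence, semismooth Newton method, state constraints, strict complementarity, sublevel set estimates.

**AMS subject classifications.** 35J61, 49K20, 49M15, 65K10.

## 1. Introduction.

Lavrentiev regularization replaces a pointwise state constraint, whose multiplier is in general a measure, by a mixed control-state constraint with a multiplier in $L^2$; see [13]. We consider the model problem

$$(P_\varepsilon)\qquad\begin{cases}\text{minimize }\ \frac12\|y-y_d\|_{L^2}^2+\frac\alpha2\|u\|_{L^2}^2\\ \text{subject to }\ Ay+d(y)=u\ \text{ in }\Omega,\quad y=0\ \text{ on }\Gamma,\\ \qquad\qquad\quad y_a\le\varepsilon u+y\le y_b\ \text{ a.e. in }\Omega.\end{cases}$$

In the variable $v=\varepsilon u+y$ this problem has box constraints. It can therefore be solved by a semismooth Newton method or, equivalently, by a primal-dual active set strategy [10]. For $\varepsilon=0$ the iteration numbers of such strategies are observed to grow under mesh refinement; a recent study is [15].

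For smooth equations, mesh-independence of Newton's method is classical [1]. Hintermüller and Ulbrich [12] established a semismooth counterpart, and Hintermüller, Tröltzsch and Yousept [11, Theorem 4.1] carried it over to $(P_\varepsilon)$. Their theorem states that, for any $\theta\in(0,1)$, the error contracts by the factor $\theta$ on all fine meshes, in a ball whose radius does not depend on the mesh. Besides a second-order condition and uniformly invertible Newton maps, it requires *strict complementarity*: the biactive set, where a bound is attained and the multiplier vanishes, must have measure zero.

Related results rest on hypotheses of the same kind. Casas and Mateos [6] prove superlinear convergence in function space under a no-gap second-order condition and strict complementarity. Orders of convergence are derived from the stronger hypothesis that the measure of the nearly biactive set decays like a power; see [17, 20] and, for mesh-independent orders, [19, Chapter 6]. All these hypotheses concern the unknown solution. In nonlinear programming, strict complementarity can be enforced by a generic perturbation of the data [18], but this changes the problem to be solved.

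Here the data stay fixed and only $\varepsilon$, which the user has to choose anyway, varies. We assume that $A$ is symmetric, that $d$ is real analytic and independent of $x$, and that $y_a\le0\le y_b$. For every nonzero $y_d\in L^2(\Omega)$ we prove the following at each stationary point whose Hessian is nonsingular on the inactive set.

- The conclusion of [11, Theorem 4.1] holds, for the unchanged algorithm, for all but countably many $\varepsilon>0$. Neither strict complementarity nor invertibility of the Newton maps is assumed.
- If $y_a<0<y_b$, then outside a set of parameters of Hausdorff dimension zero the factor $\theta$ can be replaced by $C(e+h)^\gamma$ with $\gamma>0$, where $e$ is the current error.

If $d$ is affine, the condition on the Hessian is automatic, and no hypothesis on the solution remains. Our class of nonlinearities is smaller than that of [11], but it contains those of all three test problems treated there. The constants depend on $\varepsilon$, and the exponent $\gamma$ is not explicit.

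The mechanism is easiest to see for $d=0$ and $y_d\in H^2(\Omega)$. Differentiating the optimality system on a level set, as is customary for bang-bang controls, gives $\varepsilon Ay_d+y_d=y_b$ almost everywhere on the upper biactive set. Up to null sets, the biactive sets of two different parameters can thus meet only where $y_d=y_b$. There the state also equals $y_b$, which the maximum principle forbids if $y_b>0$. Finally, $\Omega$ has room for only countably many disjoint sets of positive measure. The main work of this paper is to make this argument quantitative and to extend it to nonlinear $d$ and to desired states without any smoothness.

Section 2 fixes the assumptions and the discretization, and section 3 the algorithm. The main theorem is stated in section 4 and reduced there to an estimate for nearly biactive sets, which is proved in section 5. Section 6 shows that the exceptional set cannot be omitted.

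## 2. Basics.

### 2.1. Assumptions and notation.

The following assumptions hold throughout.

- The domain $\Omega\subset\mathbb R^n$, $n\in\{2,3\}$, is bounded and convex. Its boundary $\Gamma$ is of class $C^{1,1}$ or polyhedral.
- $Ay=-\sum_{i,j}D_i(a_{ij}D_jy)$ is uniformly elliptic, with $a_{ij}=a_{ji}\in C^{0,1}(\bar\Omega)$.
- The function $d:\mathbb R\to\mathbb R$ is real analytic and nondecreasing.
- $\alpha>0$, $y_a\le0\le y_b$, $y_a<y_b$, and $y_d\in L^2(\Omega)\setminus\{0\}$.

The sign condition on the bounds is necessary for feasibility when $\varepsilon=0$.

We write $\|\cdot\|$ and $(\cdot,\cdot)$ for the norm and inner product of $L^2(\Omega)$, $|E|$ for Lebesgue measure, and $|\nabla y|_a^2=\sum a_{ij}D_iyD_jy$. Further, $P$ is the pointwise projection onto $[y_a,y_b]$, and
$$\beta:=\varepsilon^2/\alpha .$$
The letter $C$ denotes a generic constant independent of the mesh-size. Recall that $H^2(\Omega)\hookrightarrow C^{1/2}(\bar\Omega)$.

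For $v\in L^2(\Omega)$ let $y(v)\in H^2(\Omega)\cap H_0^1(\Omega)$ solve
$$\varepsilon Ay+\varepsilon d(y)+y=v.\tag{2.1}$$
As in [11], problem $(P_\varepsilon)$ amounts to minimizing
$$f(v)=\tfrac12\|y(v)-y_d\|^2+\tfrac1{2\beta}\|v-y(v)\|^2\quad\text{subject to }y_a\le v\le y_b .$$

### 2.2. Discretization.

We use the discretization of [2, 11] on a quasi-uniform family of simplicial meshes whose boundary vertices lie on $\Gamma$. The space $Y_h\subset H_0^1(\Omega)$ consists of the continuous piecewise linear functions that vanish outside the triangulated polyhedron. The boundary cells are enlarged so as to cover $\Omega$, and $V_h$ is the space of cellwise constant functions. The cellwise mean $\Pi_h$ is bounded in $L^2$ and $L^\infty$, uniformly in $h$, and satisfies
$$\|\psi-\Pi_h\psi\|\le Ch\|\psi\|_{H^1},\qquad\|\psi-\Pi_h\psi\|_{L^\infty}\le Ch^{1/2}\|\psi\|_{H^2}.\tag{2.2}$$
One may equally average over the straight part of a curved cell, as is done in [11].

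For $b\in L^\infty(\Omega)$ with $b\ge1$, let $T_b$ be the Dirichlet solution operator of $\varepsilon A+b$, and let $T_{b,h}$ be its Galerkin approximation in $Y_h$. We use the standard estimates
$$\|T_bg\|_{H^2}+h^{-2}\|(T_b-T_{b,h})g\|+h^{-1/2}\|(T_b-T_{b,h})g\|_{L^\infty}\le C\|g\|,\tag{2.3}$$
where $C$ depends on $b$ only through $\|b\|_{L^\infty}$; see [2, 9, 16].

## 3. Optimality conditions and the semismooth Newton method.

### 3.1. Stationary points.

The adjoint state $p=p(v)\in H^2(\Omega)\cap H^1_0(\Omega)$ solves
$$\varepsilon Ap+(1+\varepsilon d'(y))p=y-y_d+\beta^{-1}(y-v),\qquad y=y(v).\tag{3.1}$$
Let $y_h(v),p_h(v)\in Y_h$ be the Galerkin solutions of the system (2.1), (3.1). For $v\in L^2(\Omega)$ put
$$W(v)=y(v)-\beta p(v),\qquad W_h(v)=\Pi_h\big(y_h(v)-\beta p_h(v)\big).$$
The index $h=0$ refers to the continuous problem, so that $W_0=W$ and $V_0=L^2(\Omega)$. Since $\beta f'(v)=v-W(v)$, the first-order conditions of [11] read
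$$\Psi_h(v):=v-P(W_h(v))=0,\qquad h\ge0.$$
Every zero of $\Psi_h$ lies in $V_h$. The zeros of $\Psi_0$ are called *stationary points*.

**Definition 3.1.** *Let $v^*$ be stationary, with inactive set $\mathcal I=\{y_a<v^*<y_b\}$. We call $v^*$ nondegenerate if the restriction of the bilinear form $f''(v^*)$ to $L^2(\mathcal I)$ has trivial kernel.*

Since $f'(v^*)=0$ on $\mathcal I$, the second-order sufficient condition of [11, Definition 3.1] makes this restriction coercive. It therefore implies nondegeneracy. If $d$ is affine, then $f''$ is positive definite, and the unique stationary point is nondegenerate.

**Lemma 3.1.** *Let $\varepsilon>0$ and let $U$ be a ball in $L^2(\Omega)$. For small $h\ge0$, the map $W_h:U\to L^\infty(\Omega)$ is continuously differentiable, and for $v,\tilde v\in U$*
$$\begin{aligned}\|W_h(v)-W_h(\tilde v)\|_{L^\infty}+\|W_h'(v)-W_h'(\tilde v)\|_{L^2\to L^\infty}&\le C\|v-\tilde v\|,\\ \|W_h(v)-W(v)\|_{L^\infty}+\|W_h'(v)-W'(v)\|_{L^2\to L^\infty}&\le Ch^{1/2},\\ \|W_h(v)-W(v)\|&\le Ch.\end{aligned}$$
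*Moreover, $W'(v)$ is compact in $L^2(\Omega)$.*

*Proof.* By comparison, $|y(v)|\le T_1|v-\varepsilon d(0)|\le M$ for $v\in U$ and some $M$. For the moment, modify $d$ outside $[-M-1,M+1]$ so that $d'$ is bounded and nonnegative. With
$$b=1+\varepsilon\int_0^1d'(y_h+\tau(y-y_h))\,d\tau,\qquad g=v-\varepsilon d(y)-y+by,$$
we have $y=T_bg$ and $y_h=T_{b,h}g$. Hence $y-y_h$ is $O(h^2)$ in $L^2$ and $O(h^{1/2})$ in $L^\infty$. In particular, the modification of $d$ has no effect for small $h$.

Differentiability follows from the implicit function theorem. With $b=1+\varepsilon d'(y)$ we obtain
$$y'(v)=T_b,\qquad \beta p=T_b\big(\beta(y-y_d)+y-v\big),\qquad\beta p'(v)s=T_b\big((1+\beta-\varepsilon\beta d''(y)p)T_bs-s\big).$$
The same formulas hold for the discrete quantities, and so does the identity $T_b-T_{\tilde b}=T_b(\tilde b-b)T_{\tilde b}$. By (2.3), all solution operators involved are uniformly bounded from $L^2$ to $L^\infty$. Taking differences in the three formulas, one after the other, gives the asserted estimates before $\Pi_h$ is applied. Finally, $W(v)$ and $W'(v)s$, $\|s\|\le1$, are bounded in $H^2(\Omega)$. This gives the compactness and allows us to include $\Pi_h$ by (2.2). $\square$

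### 3.2. Semismooth Newton algorithm.

The following scheme contains Algorithms 3.1 ($h=0$) and 3.2 ($h>0$) of [11].

**Algorithm 3.1** (Semismooth Newton method).

*(i) Choose $v_h^0\in V_h$ and put $k=0$.*

*(ii) Choose $\chi\in V_h$ with $0\le\chi\le1$ such that $\chi=1$ where $W_h(v_h^k)\in(y_a,y_b)$ and $\chi=0$ where $W_h(v_h^k)\notin[y_a,y_b]$.*

*(iii) With the Newton map $V=\mathrm{id}-\chi W_h'(v_h^k)$, solve $V(v_h^{k+1}-v_h^k)=-\Psi_h(v_h^k)$.*

*(iv) Increase $k$ by one and go to (ii).*

Let $\Psi_h(v_h)=0$, let $v^+$ be the successor of an iterate $v$, and put $e=v-v_h$. Then
$$\begin{aligned}V(v^+-v_h)={}&\big[P(W_h(v))-P(W_h(v_h))-\chi\,(W_h(v)-W_h(v_h))\big]\\&+\chi\big[W_h(v)-W_h(v_h)-W_h'(v)e\big].\end{aligned}\tag{3.2}$$

## 4. Mesh-independence principle.

Our main result is the following theorem. Its exceptional sets depend on the data, but not on the meshes or on the stationary point.

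**Theorem 4.1.** *Let the assumptions of section 2 hold.*

*(i) There is an at most countable set $\mathcal N\subset(0,\infty)$ with the following property. Let $\varepsilon\notin\mathcal N$ and let $v^*$ be a nondegenerate stationary point. Then, for small $h\ge0$, the map $\Psi_h$ has exactly one zero $v_h$ in a fixed neighborhood of $v^*$, and $\|v_h-v^*\|\le Ch$. For every $\theta\in(0,1)$ there are $\bar\delta,\bar h>0$ such that Algorithm 3.1 is well defined and*
$$\|v_h^{k+1}-v_h\|\le\theta\,\|v_h^k-v_h\|\qquad\text{for all }k\ge0,\tag{4.1}$$
*whenever $0\le h\le\bar h$ and $\|v_h^0-v_h\|\le\bar\delta$.*

*(ii) Let $y_a<0<y_b$. For every $\varepsilon$ outside a set $\mathcal N'\supset\mathcal N$ of Hausdorff dimension zero there is $\gamma>0$ with the following property. For every nondegenerate stationary point there are $C,\bar\delta,\bar h>0$ such that*
$$\|v_h^{k+1}-v_h\|\le C\big(\|v_h^k-v_h\|+h\big)^\gamma\,\|v_h^k-v_h\|\qquad\text{for all }k\ge0,\tag{4.2}$$
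*whenever $0\le h\le\bar h$ and $\|v_h^0-v_h\|\le\bar\delta$.*

*(iii) Let $y_a<0<y_b$ and let $I\subset(0,\infty)$ be a compact interval. Then a single exponent $\gamma>0$, independent of $y_d$, is admissible in (ii) for almost every $\varepsilon\in I$.*

By (4.2), the error drops below $h$ after $O(\log\log(1/h))$ steps, whereas (4.1) with fixed $\theta$ guarantees this after $O(\log(1/h))$ steps.

For a stationary point $v$ we measure the nearly biactive set by
$$\mu_v(t)=\big|\{x\in\Omega:\operatorname{dist}(W(v)(x),\{y_a,y_b\})\le t\}\big|,\qquad t\ge0 .$$
Condition (SC) of [11] is $\mu_v(0)=0$. It implies $\mu_v(t)\to0$ as $t\downarrow0$. The new ingredient in Theorem 4.1 is the next result, which is proved in section 5.

**Theorem 4.2.** *Let the assumptions of section 2.1 hold.*

*(i) For all but countably many $\varepsilon>0$, every stationary point $v$ satisfies $\mu_v(0)=0$.*

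*(ii) Let $y_a<0<y_b$ and let $I\subset(0,\infty)$ be a compact interval. There is $\gamma_0\in(0,1)$, independent of $y_d$, such that for $0<\gamma<\gamma_0$ the set of all $\varepsilon\in I$ with*
$$\sup_{v\ \mathrm{stationary}}\ \sup_{t>0}\ t^{-\gamma}\mu_v(t)=\infty\tag{4.3}$$
*has Hausdorff dimension at most $\gamma/\gamma_0$.*

The link between $\mu_v$ and the algorithm follows the arguments of [12, 19], with invertibility obtained from the inactive set in the spirit of [6]. We give the proof because we need the precise form of the estimate.

**Proposition 4.1.** *Let $\varepsilon>0$, and let $v^*$ be a nondegenerate stationary point such that $\mu:=\mu_{v^*}$ satisfies $\mu(0)=0$. Then there are $\delta,h_0,C>0$ such that the following holds for $0\le h\le h_0$. The map $\Psi_h$ has exactly one zero $v_h$ with $\|v_h-v^*\|\le2\delta$, and $\|v_h-v^*\|\le Ch$. If $e=v-v_h$ satisfies $\|e\|\le\delta$, then the Newton maps at $v$ are invertible with $\|V^{-1}\|_{L^2\to L^2}\le C$, and*
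$$\|v^+-v_h\|\le C\Big(\|e\|+\mu\big(C(\|e\|+h^{1/2})\big)^{1/2}\Big)\|e\|.\tag{4.4}$$

*Proof.* Let $\chi^*$ be the characteristic function of $\mathcal I$, and put $V_*=\mathrm{id}-\chi^*W'(v^*)$. If $V_*s=0$, then $s$ vanishes outside $\mathcal I$ and $\chi^*(\mathrm{id}-W'(v^*))s=0$. Since $\beta f''(v^*)=\mathrm{id}-W'(v^*)$, nondegeneracy gives $s=0$. By the Fredholm alternative, $V_*$ is invertible.

Let $v,\tilde v$ lie in the closed ball of radius $2\delta$ about $v^*$. By Lemma 3.1, $W_h(v)$ and $W_h(\tilde v)$ differ from $W(v^*)$ by at most $\tau=C(\delta+h_0^{1/2})$. Outside a set of measure $\mu(\tau)$, these three values lie in the same open interval on which $P$ is affine. There, both $\chi$ and the difference quotient of $P$ between $W_h(v)$ and $W_h(\tilde v)$ equal $\chi^*$. Elsewhere they lie in $[0,1]$. The $L^\infty$-estimates of Lemma 3.1 thus give
$$\begin{aligned}\|V-V_*\|_{L^2\to L^2}&\le C(\mu(\tau)^{1/2}+\tau),\\ \|\Psi_h(v)-\Psi_h(\tilde v)-V_*(v-\tilde v)\|&\le C(\mu(\tau)^{1/2}+\tau)\|v-\tilde v\|.\end{aligned}$$
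For small $\delta$ and $h_0$, the first inequality bounds $V^{-1}$. The second shows that $v\mapsto v-V_*^{-1}\Psi_h(v)$ has Lipschitz constant at most $1/2$ on the ball. Moreover,
$$\|\Psi_h(v^*)\|\le\|W_h(v^*)-W(v^*)\|\le Ch .$$
After decreasing $h_0$, Banach's fixed point theorem yields the unique zero $v_h$, with $\|v_h-v^*\|\le Ch\le\delta$.

Now let $\|e\|\le\delta$. Note that $v^+=P(W_h(v))+\chi W_h'(v)(v^+-v)$ belongs to $V_h$. The second bracket in (3.2) has norm at most $C\|e\|^2$. The first is bounded pointwise by $C\|e\|$. It vanishes wherever the distance of $W(v^*)$ from $\{y_a,y_b\}$ exceeds $C(\|e\|+h^{1/2})$. This proves (4.4). $\square$

*Proof of Theorem 4.1.* Let $\mathcal N$ be the set of all $\varepsilon$ for which some stationary point has $\mu_v(0)>0$. It is at most countable by Theorem 4.2(i). For $\varepsilon\notin\mathcal N$, Proposition 4.1 applies, and the factor in (4.4) tends to zero with $\|e\|+h$. Induction over $k$ gives (i).

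Suppose that $\mu(t)\le Ct^\gamma$ with $0<\gamma<1$. Then the factor in (4.4) is at most $C(\|e\|+h)^{\gamma/4}$. Let $\mathcal N'$ be the set of all $\varepsilon$ for which (4.3) holds for every $\gamma\in(0,1)$. By Theorem 4.2(ii), it meets every compact interval in a set of dimension zero. This proves (ii). For (iii), apply Theorem 4.2(ii) with $\gamma=\gamma_0/2$. The exceptional set then has dimension at most $1/2$ and is a null set. $\square$

## 5. Variation of the Lavrentiev parameter.

Fix a bound $c\in\{y_a,y_b\}$, a compact interval $I\subset(0,\infty)$ and an open set $\Omega'\Subset\Omega$. In this section, constants are uniform with respect to $\varepsilon\in I$ and to the stationary points $v$ belonging to these parameters. We write $y=y(v)$, $w=W(v)$ and $z=w-c$. Since $v=P(w)$, we have $|v-c|\le|z|$.

### 5.1. Equations on the nearly biactive set.

As $y_a\le v\le y_b$, the maximum principle bounds $y$, and hence $Ay$, in $L^\infty$. For a supporting hyperplane $H$ of $\Omega$ and large $\lambda$, multiples of $1-\exp(-\lambda\operatorname{dist}(x,H))$ are barriers. Thus $|y|\le C\operatorname{dist}(\cdot,\Gamma)$, and the interior gradient estimate yields
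$$|y|\le B,\qquad|\nabla y|_a^2\le B\qquad\text{in }\Omega,\tag{5.1}$$
with $B$ independent of $y_d$. Further, $y$ is bounded in $W^{2,q}_{\rm loc}(\Omega)$ for every $q<\infty$; see [8, Chapter 9]. By (2.3), $w$ and $v$ are bounded in $C^{1/2}(\bar\Omega)$.

On the half-plane $\mathbb H=\{(\varepsilon,\eta):\varepsilon>0,\ \eta\in\mathbb R\}$ define the analytic functions
$$X(\varepsilon,\eta)=\frac{c-\eta}\varepsilon-d(\eta),\qquad\Phi(\varepsilon,\eta)=\eta+\frac\alpha{\varepsilon^2}(\eta-c)+\frac\alpha\varepsilon g(\eta),$$
where $g(\eta)=d(\eta)-d'(\eta)(\eta-c)$. Observe that $g(c)=d(c)$, $g'(c)=0$ and $\Phi_\eta(\varepsilon,c)>0$.

The state equation reads $Ay=X(\varepsilon,y)+(v-c)/\varepsilon$. Inserting $\beta p=y-c-z$ into (3.1) and eliminating $Ay$, we find
$$\frac\alpha\varepsilon Az=y_d-\varphi+r,\qquad\varphi:=\Phi(\varepsilon,y),\qquad r:=\frac{2(v-c)-(1+\varepsilon d'(y))z}\beta .\tag{5.2}$$
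Here $|r|\le C|z|$, and $r$ and $\varphi$ are bounded in $C^{1/2}(\bar\Omega)$.

By the chain rule, $A\varphi=\Phi_\eta Ay-\Phi_{\eta\eta}|\nabla y|_a^2$. Hence $A\varphi$ is bounded in $C^{1/2}_{\rm loc}(\Omega)$, and
$$\big(\varphi,\,|\nabla\varphi|_a^2,\,A\varphi\big)=\Lambda\big(\varepsilon,y,|\nabla y|_a^2\big)+O(|z|),\tag{5.3}$$
where
$$\Lambda(\varepsilon,\eta,\nu):=\big(\Phi,\ \Phi_\eta^2\,\nu,\ \Phi_\eta X-\Phi_{\eta\eta}\,\nu\big).$$

The rough term $y_d$ in (5.2) is the same for all $\varepsilon$, so it cancels when two parameters are compared. We shall deduce that the triples (5.3) of different parameters nearly agree on most of their common nearly biactive set. We then show that $\Lambda$ allows this for only boundedly many parameters.

### 5.2. Two auxiliary results.

The derivatives of a Sobolev function vanish almost everywhere on its level sets [8, Lemma 7.7]. The first lemma is a quantitative form of this fact; for related sublevel set estimates see [5]. We use the inequality of Brudnyi and Ganzburg [4]: if $q$ is a polynomial of degree at most two and $Z$ is a subset of positive measure of a cube $Q\subset\mathbb R^n$, then
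$$\sup_Q|q|\le\big(4n|Q|/|Z|\big)^2\sup_Z|q|.\tag{5.4}$$

**Lemma 5.1.** *Let $\Omega'\Subset\Omega''\Subset\Omega$, $M>0$ and $\sigma=1/126$. There is $C>0$ such that every $\psi\in H^2(\Omega'')$ with $\|\psi\|_{L^\infty(\Omega'')}+\|A\psi\|_{C^{1/2}(\Omega'')}\le M$ satisfies*
$$\big|\{x\in\Omega':|\psi|\le t,\ |\nabla\psi|+|A\psi|>2t^\sigma\}\big|\le Ct^\sigma\qquad\text{for }0<t\le1 .$$

*Proof.* We may assume that $t$ is small. Near $\overline{\Omega'}$, the function $\psi$ is bounded in $W^{2,36}$ and therefore in $C^{1,11/12}$. Testing $A\psi$ with the product of $\max(-t,\min(t,\psi))$ and a cut-off function gives
$$\int_{\Omega'\cap\{|\psi|\le t\}}|\nabla\psi|^2\le Ct .$$
Put $s=t^{1/3}$. The part of $\Omega'\cap\{|\psi|\le t\}$ where $|\nabla\psi|>s$ then has measure at most $Ct^{1/3}$. It remains to estimate
$$Z=\{x\in\Omega':|\psi|\le t,\ |\nabla\psi|\le s,\ |A\psi|>t^\sigma\}.$$

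Take a grid of cubes of side $s$, and let $Q$ be a cube containing a point $x_0\in Z$. Put $\rho=s^{6/7}$, so that $Q\subset B_{\rho/2}(x_0)$, and let $A_0=-\sum a_{ij}(x_0)D_iD_j$. In $B_\rho(x_0)$ we have $|\nabla\psi|\le C\rho^{1/2}$. Since the $a_{ij}$ are Lipschitz continuous, it follows that
$$A_0\psi=(A\psi)(x_0)+F,\qquad|F|\le C\big(\rho^{1/2}+\rho|D^2\psi|\big).$$
By Hölder's inequality, the quadratic mean of $F$ over $B_\rho(x_0)$ is at most $C\rho^{1/2}$. Let $\psi_1$ solve $A_0\psi_1=F$ in this ball with zero boundary values. Scaling the $L^2$–$L^\infty$ estimate gives $|\psi_1|\le C\rho^{5/2}$.

The function $\psi_2=\psi-\psi_1$ solves $A_0\psi_2=(A\psi)(x_0)$ and differs from an affine function by at most $C\rho^{23/12}$. Interior estimates for constant coefficients yield $|D^3\psi_2|\le C\rho^{-13/12}$ in $B_{\rho/2}(x_0)$. Let $q$ be the second-order Taylor polynomial of $\psi_2$ at $x_0$. Then
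$$|\psi-q|\le C\big(\rho^{5/2}+s^3\rho^{-13/12}\big)\le Cs^{2+1/14}\quad\text{in }Q .$$
As $t=s^3$, we get $|q|\le Cs^{2+1/14}$ on $Z\cap Q$. On the other hand, $|A_0q|>t^\sigma$ implies $\sup_Q|q|\ge t^\sigma s^2/C$. By (5.4),
$$|Z\cap Q|\le C\big(t^{1/42-\sigma}\big)^{1/2}|Q|=Ct^\sigma|Q| .$$
Summation over the cubes completes the proof. $\square$

The second lemma is where the analyticity of $d$ enters. We use globally subanalytic sets [3, 7]. This class contains the semialgebraic sets and the graphs of analytic functions restricted to compact boxes. It is closed under Boolean operations, products and projections, and it has the following properties.

- (S1) Each such set is a finite union of connected analytic submanifolds. In particular, it is finite or contains an analytic arc.
- (S2) In a globally subanalytic family of sets, the number of connected components is bounded.
- (S3) If $F_1,F_2$ are continuous subanalytic functions on a compact subanalytic set and $F_1^{-1}(0)\subset F_2^{-1}(0)$, then $|F_2|^\ell\le C|F_1|$ for some $\ell\ge1$ (Łojasiewicz's inequality).

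Let $R\subset\mathbb R$ be a finite union of compact intervals such that
$$c\notin R\quad\text{if }d(c)=0,\tag{5.5}$$
and put $\mathcal K=I\times R\times[0,B]$.

**Lemma 5.2.** *There are an integer $m\ge2$ and nonempty finite sets $\Sigma\subset\mathbb R$ and $\mathcal E\subset I$ with the following properties.*

*(a) If $s\notin\Sigma$ and $s_1,s_2\in\mathbb R$, then fewer than $m$ values of $\varepsilon$ occur among the points of $\mathcal K$ with $\Lambda(\varepsilon,\eta,\nu)=(s,s_1,s_2)$.*

*(b) If $(\varepsilon,\eta,\nu)\in\mathcal K$ and $\Lambda(\varepsilon,\eta,\nu)\in\Sigma\times\{(0,0)\}$, then $\varepsilon\in\mathcal E$.*

*Proof. Step 1: for each $s$, the set $\{\Phi=s,\ \Phi_\eta=0\}\cap(I\times R)$ is finite.* Otherwise it contains an analytic arc. The coordinate $\varepsilon$ is not constant on this arc, because $\Phi(\varepsilon,\cdot)$ is analytic and nonconstant. Differentiating $\Phi=s$ therefore gives $\Phi_\varepsilon=0$ on a subarc, that is,
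$$2(\eta-c)+\varepsilon g(\eta)=0 .$$
Here $\eta\ne c$, since $\Phi_\eta(\varepsilon,c)>0$. Thus $\varepsilon=-2(\eta-c)/g(\eta)$, and $\eta$ is not constant either. Substitution into $\Phi=s$ yields
$$\alpha g(\eta)^2=4(\eta-c)(\eta-s)$$
on an interval, and hence on $\mathbb R$. Then $g(c)=0$. As also $g'(c)=0$, the left side vanishes to at least fourth order at $c$, which is impossible.

*Step 2: a Wronskian.* On $\mathbb H\cap\{\Phi_\eta\ne0\}$ put
$$F=\Phi_\eta X,\qquad G=\Phi_{\eta\eta}/\Phi_\eta^2,\qquad\mathcal D=\partial_\varepsilon-(\Phi_\varepsilon/\Phi_\eta)\,\partial_\eta .$$
The operator $\mathcal D$ differentiates along the level curves of $\Phi$. Define
$$\mathcal W=\begin{cases}\mathcal DF&\text{if }\mathcal DG\equiv0,\\ \mathcal DG\;\mathcal D^2F-\mathcal DF\;\mathcal D^2G&\text{otherwise.}\end{cases}$$
After multiplication by a power of $\Phi_\eta$, both $\mathcal DG$ and $\mathcal W$ extend analytically to the connected set $\mathbb H$. We claim that $\mathcal W\not\equiv0$.

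Let $s$ range over a bounded open interval that does not contain $s_0:=c+\alpha d(c)d'(c)$. The equation $\Phi=s$ is equivalent to
$$\eta-c+\varepsilon g(\eta)+\varepsilon^2(\eta-s)/\alpha=0 .$$
For small $|\varepsilon|$, it has a solution $\eta=c-\varepsilon d(c)+O(\varepsilon^2)$ that is analytic in $(\varepsilon,s)$. For $\varepsilon>0$, the pair $(\varepsilon,s)$ gives coordinates on an open subset of $\mathbb H$, in which $\mathcal D=\partial_\varepsilon$. Along this solution, $\beta\Phi_\eta=1+O(\varepsilon)$ and
$$-\varepsilon X=\varepsilon d'(\eta)(\eta-c)+\beta(s-\eta)=\beta(s-s_0)+O(\varepsilon^3).$$
Consequently $F=(s_0-s)/\varepsilon+O(1)$ has a pole at $\varepsilon=0$, whereas $G=\beta\varepsilon g''(\eta)/(\beta\Phi_\eta)^2$ is analytic there. If $\mathcal DG\equiv0$, this proves the claim. Otherwise we can choose $s$ with $\partial_\varepsilon G(\cdot,s)\not\equiv0$. Then $\partial_\varepsilon F/\partial_\varepsilon G$ has a pole and is not constant, so again $\mathcal W\not\equiv0$.

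*Step 3: proof of (a).* Let $\Sigma_0$ be the set of all $s$ for which some fibre $\mathcal K\cap\Lambda^{-1}(s,s_1,s_2)$ contains infinitely many values of $\varepsilon$. By (S1), this means that these values fill some interval. Hence $\Sigma_0$ is globally subanalytic.

Let $s\in\Sigma_0$. The projection of such a fibre to the $(\varepsilon,\eta)$-plane contains an arc, and by Step 1 we may assume $\Phi_\eta\neq0$ on it. On this arc, $\Phi=s$ and $F=s_2+s_1G$. Therefore $\mathcal W=0$ on the arc.

By Step 2 and (S1), the zero set of $\mathcal W$ is contained in a countable union of points and connected analytic curves. One of these curves contains uncountably many points with $\Phi=s$, so $\Phi\equiv s$ on it. Thus $\Sigma_0$ is countable, and by (S1) it is finite. Let $\Sigma$ be a nonempty finite set containing $\Sigma_0$. Then (a) follows from (S2).

*Step 4: proof of (b).* Let $\Lambda(\varepsilon,\eta,\nu)=(s,0,0)$ with $s\in\Sigma$. By Step 1, the case $\Phi_\eta=0$ contributes finitely many $\varepsilon$. Otherwise $\nu=0$ and $X=0$. This gives
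$$c-\eta=\varepsilon d(\eta),\qquad s=\Phi(\varepsilon,\eta)=\eta+\alpha d(\eta)d'(\eta).$$
The second equation cannot hold identically in $\eta$, for then $\alpha d(\eta)^2+(\eta-s)^2$ would be constant on $\mathbb R$. It therefore has finitely many solutions in $R$. By the first equation and (5.5), $d(\eta)\ne0$. Hence each of these solutions determines at most one $\varepsilon$. $\square$

### 5.3. Overlap of nearly biactive sets.

For a stationary point and $t\ge0$ define
$$E(t)=\{x\in\Omega':\ y(x)\in R,\ |z(x)|\le t\}.$$

**Proposition 5.1.** *There are $\kappa\in(0,1)$ and $C,t_0>0$ with the following property. Let $0<t\le t_0$, and let $\varepsilon_1,\dots,\varepsilon_m\in I$ have distance at least $t^\kappa$ from each other and from $\mathcal E$. Let $E_i(t)$ belong to an arbitrary stationary point for $\varepsilon_i$. Then*
$$|E_1(t)\cap\dots\cap E_m(t)|\le Ct^\kappa .$$
*The numbers $m$ and $\kappa$ depend only on $d$, $\alpha$, $c$ and $\mathcal K$.*

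*Proof.* By Lemma 5.2 and (S3), there is $\ell\ge1$ such that all points $\xi_i=(\varepsilon_i,\eta_i,\nu_i)\in\mathcal K$, $i=1,\dots,m$, satisfy
$$\min\Big\{\operatorname{dist}(\Phi(\varepsilon_1,\eta_1),\Sigma),\ \min_{i\ne j}|\varepsilon_i-\varepsilon_j|\Big\}^\ell\le C\max_i|\Lambda(\xi_i)-\Lambda(\xi_1)|,\tag{5.6}$$
$$\operatorname{dist}(\varepsilon_1,\mathcal E)^\ell\le C\operatorname{dist}\big(\Lambda(\xi_1),\Sigma\times\{(0,0)\}\big).\tag{5.7}$$
Put $\lambda=\sigma^2/\ell$ and $\kappa=\lambda\sigma/(2\ell)$. Let $E$ be the intersection of the sets $E_i(t)$. For $x\in E$, the points $\xi_i(x)=(\varepsilon_i,y_i(x),|\nabla y_i(x)|_a^2)$ lie in $\mathcal K$. We remove three small sets from $E$ and show that nothing remains.

First consider $\psi_i=\alpha z_i/\varepsilon_i-\alpha z_1/\varepsilon_1$. By (5.2),
$$A\psi_i=\varphi_1-\varphi_i+r_i-r_1$$
is bounded in $C^{1/2}(\bar\Omega)$. On $E$ we have $|\psi_i|+|r_i|\le Ct$. By Lemma 5.1, after removing a set of measure at most $Ct^\sigma$,
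$$|\varphi_i-\varphi_1|\le Ct^\sigma\quad\text{on }E\text{ for all }i .$$

Next apply Lemma 5.1 to $\varphi_i-\varphi_1$. After removing a set of measure at most $Ct^{\sigma^2}$, we have $|\nabla(\varphi_i-\varphi_1)|+|A(\varphi_i-\varphi_1)|\le Ct^{\sigma^2}$ on $E$. With (5.1) and (5.3), this gives
$$|\Lambda(\xi_i(x))-\Lambda(\xi_1(x))|\le Ct^{\sigma^2}\quad\text{on }E .$$
The parameters are $t^\kappa$-separated and $\kappa<\lambda$. For small $t$, (5.6) therefore implies $\operatorname{dist}(\varphi_1(x),\Sigma)\le Ct^\lambda$ on $E$.

Finally apply Lemma 5.1 to the finitely many functions $\varphi_1-s$, $s\in\Sigma$. After removing a set of measure at most $Ct^{\lambda\sigma}$, we obtain from (5.3)
$$\operatorname{dist}\big(\Lambda(\xi_1(x)),\Sigma\times\{(0,0)\}\big)\le Ct^{\lambda\sigma}\quad\text{on }E .$$
If a point of $E$ remained, (5.7) would give $t^\kappa\le\operatorname{dist}(\varepsilon_1,\mathcal E)\le Ct^{2\kappa}$. This is false for small $t$. The removed sets have total measure at most $Ct^\kappa$. $\square$

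*Proof of Theorem 4.2(i).* Let $t\downarrow0$ in Proposition 5.1. For any $m$ distinct parameters in $I\setminus\mathcal E$, the corresponding sets $E_i(0)$ intersect in a null set. Hence
$$\sum_i|E_i(0)|\le(m-1)|\Omega|$$
for every finite family of distinct parameters in $I\setminus\mathcal E$ and every choice of stationary points. So only countably many $\varepsilon\in I$ admit a stationary point with $|E(0)|>0$.

Now exhaust $(0,\infty)$ and $\Omega$ by increasing sequences of sets $I$ and $\Omega'$. Likewise, let $R$ exhaust $\mathbb R$ if $d(c)\neq0$, and $\mathbb R\setminus\{c\}$ if $d(c)=0$. In the first case we obtain $|\{w=c\}|=0$ for all but countably many $\varepsilon$. In the second case we obtain $|\{w=c,\ y\ne c\}|=0$.

It remains to treat the set $\{y=c\}$ when $d(c)=0$. Let $c=y_b$; the other bound is handled symmetrically. The function $c-y$ equals $c\ge0$ on $\Gamma$ and satisfies
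$$A(c-y)+b\,(c-y)=\frac{c-v}\varepsilon\ge0,\qquad b=\frac1\varepsilon+\int_0^1d'(y+\tau(c-y))\,d\tau .\tag{5.8}$$
By the strong maximum principle [8, Theorem 8.19], either $y<c$ in $\Omega$, and we are done, or $y\equiv c$.

In the latter case $c=0$, $v=0$ and $w\ge0$. By (5.2), the function $\omega=\alpha w/\varepsilon$ solves
$$(A+d'(0)+1/\varepsilon)\,\omega=y_d .$$
In particular $\omega\not\equiv0$. Suppose that this case occurs for two parameters $\varepsilon_1<\varepsilon_2$. Then
$$(A+d'(0)+1/\varepsilon_2)(\omega_2-\omega_1)=(1/\varepsilon_1-1/\varepsilon_2)\,\omega_1\ge0,$$
and the right side is not identically zero. Hence $\omega_2>\omega_1\ge0$ in $\Omega$, so $w_2\neq c$ everywhere in $\Omega$. This case therefore adds at most one exceptional parameter. $\square$

*Proof of Theorem 4.2(ii).* Now $c\ne0$. We first choose $R$ and $\Omega'$ so that they impose no restriction in the definition of $E(t)$.

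If $d(c)\ne0$, take $R=[-B,B]$. If $d(c)=0$, say with $c=y_b>0$, let $\bar b$ be a uniform upper bound for the coefficient $b$ in (5.8). Then $c-y$ dominates the solution of $(A+\bar b)\psi=0$ with $\psi=c$ on $\Gamma$. This solution has a positive minimum $\delta$ on $\bar\Omega$, and we take $R=[-B,c-\delta]$. In both cases $R$ contains all values of all states and does not depend on $y_d$.

The functions $w$ vanish on $\Gamma$ and are bounded in $C^{1/2}(\bar\Omega)$. We can thus choose $\Omega'$ with $|w|<|c|/2$ outside $\Omega'$. Then $E(t)=\{|w-c|\le t\}$ for $t\le|c|/2$.

Let $0<\gamma<\kappa/(m+1)$. Denote by $I_t$ the set of all $\varepsilon\in I$ for which some stationary point has $|E(t)|>t^\gamma$, and put $N=\lceil m|\Omega|t^{-\gamma}\rceil$. Suppose that $I_t$ contains $N$ points with distance at least $t^\kappa$ from each other and from $\mathcal E$. By Proposition 5.1, the points lying in $m$ or more of the corresponding sets $E_i(t)$ form a set of measure at most $CN^mt^\kappa$. Hence
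$$m|\Omega|\le Nt^\gamma\le\sum_{i=1}^N|E_i(t)|\le(m-1)|\Omega|+CN^{m+1}t^\kappa .$$
This is impossible for small $t$, since $(m+1)\gamma<\kappa$. Taking a maximal separated subset, we see that $I_t$ is covered by at most $Ct^{-\gamma}$ intervals of length $2t^\kappa$.

For $s>\gamma/\kappa$ the series $\sum_j2^{j\gamma}2^{-j\kappa s}$ converges. Therefore $\limsup_jI_{2^{-j}}$ has Hausdorff dimension at most $\gamma/\kappa$. For $\varepsilon$ outside this set and all large $j$, every stationary point satisfies $|E(2^{-j})|\le2^{-j\gamma}$. By monotonicity in $t$,
$$|\{|w-c|\le t\}|\le C_\varepsilon t^\gamma\qquad\text{for all }t>0 .$$
The assertion follows if $\gamma_0$ is the smaller of the two numbers $\kappa/(m+1)$ obtained for $c=y_a$ and $c=y_b$. $\square$

## 6. An exceptional parameter.

We finally show that the set $\mathcal N$ in Theorem 4.1 cannot be omitted. Let $\Omega=(0,1)^2$ carry the Friedrichs–Keller triangulation with grid spacing $h$, and let
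$$A=-\Delta,\qquad d=0,\qquad\alpha=\varepsilon=1,\qquad y_a=-1,\qquad y_b=1 .$$
Put $L=1-\Delta$, $S=T_1$ and $S_h=T_{1,h}$. Then
$$W(v)=Kv+Sy_d,\qquad W_h(v)=K_hv+\Pi_hS_hy_d,$$
where $K=2S(\mathrm{id}-S)$ and $K_h=2\Pi_hS_h(\mathrm{id}-S_h)$. The operators $S$ and $S_h$ are self-adjoint with spectrum in $[0,1)$, so $K$ and $K_h$ have norm at most $1/2$. Consequently $f$ is strongly convex, each $\Psi_h$ has a unique zero $v_h$, and all Newton maps and their inverses have norm at most $2$.

**Proposition 6.1.** *In this setting there are $y_d\in C^\infty(\Omega)\cap L^2(\Omega)$ and $\theta_0,C>0$ such that, for every small $h>0$, some $v_h^0\in V_h$ satisfies*
$$0<\|v_h^0-v_h\|\le Ch^2,\qquad\|v_h^1-v_h\|\ge\theta_0\|v_h^0-v_h\| .$$
*Hence (4.1) fails for $\theta<\theta_0$, for every choice of $\bar\delta$ and $\bar h$.*

*Proof. Step 1: the data.* Take open discs $D_0\Subset D_1\Subset\Omega$. Let $w_0\in C_c^\infty(\Omega)$ satisfy $0\le w_0\le1$ and $w_0=1$ near $\bar D_1$. Let $\phi\in C_c^\infty(\Omega)$ be positive in $D_0$ and zero elsewhere. With $M>0$ to be chosen, put
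$$y_d^0=L(w_0-Kw_0),\qquad y_d=y_d^0+ML\phi .$$
Then $w^*:=W(w_0)=w_0+M\phi$ and $P(w^*)=w_0$. Thus $v^*=w_0$, and $D_1\setminus D_0$ is biactive. For small $h$ we also have $P(\Pi_hw^*)=\Pi_hw_0$.

Define $e_h=v_h-\Pi_hw_0$ and $q_h=W_h(v_h)-\Pi_hw^*$. Then $|e_h|\le|q_h|$ pointwise, and
$$q_h=\rho_h+M\Pi_hg_h+K_he_h,\tag{6.1}$$
where
$$g_h=S_hL\phi-\phi,\qquad\rho_h=K_h(\Pi_hw_0-w_0)+(K_h-\Pi_hK)w_0+\Pi_h(S_h-S)y_d^0 .$$
By (2.3) and $\|\Pi_hw_0-w_0\|_{H^{-1}}\le Ch^2$, we have $\|\rho_h\|+\|g_h\|\le Ch^2$, independently of $M$. Since $K_h$ has norm at most $1/2$, (6.1) gives $\|q_h\|\le C_1h^2$ with $C_1=C_1(M)$.

*Step 2: a lower bound for the Ritz error $g_h$.* Choose $G_0\in C_c^\infty(D_1)$ equal to $-x_1e^{x_1}/2$ near $\bar D_0$, and put $G=LG_0$ and $\psi=LG$. Near $\bar D_0$ we have $G=e^{x_1}$ and $\psi=0$. Moreover, $K\psi=-2\Delta G_0$ is supported in $D_1$.

Let $a$ be the bilinear form of $L$, and let $I_h$ be nodal interpolation. On the present meshes, the superconvergence estimate $\|S_hL\phi-I_h\phi\|_{H^1}\le Ch^2$ holds [14]. Together with Galerkin orthogonality, it yields
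$$(g_h,\psi)=a(g_h,G-I_hG)=a(I_h\phi-\phi,G-I_hG)+O(h^3).$$
Consider a grid square with center $\bar x$ that meets $\bar D_0$. There $G-I_hG$ depends only on $x_1$. On each of its two triangles $T$, with horizontal edge at height $x_2^T$,
$$\begin{aligned}\partial_1(G-I_hG)&=e^{\bar x_1}(x_1-\bar x_1)+O(h^2),\\ \partial_1(I_h\phi-\phi)&=-\phi_{11}(\bar x)(x_1-\bar x_1)-\phi_{12}(\bar x)(x_2-x_2^T)+O(h^2).\end{aligned}$$
The square thus contributes $h^4e^{\bar x_1}\big(-\phi_{11}(\bar x)/12+c_0\phi_{12}(\bar x)\big)+O(h^5)$, where $c_0$ is the same constant for all squares. Summing and integrating by parts, we get
$$(g_h,\psi)=-\frac{h^2}{12}\int_\Omega\phi\,e^{x_1}\,dx+O(h^3).$$
Since $(\Pi_hg_h,\psi)=(g_h,\psi)+O(h^3)$, we can fix $M$ so large that
$$|(\rho_h+M\Pi_hg_h,\psi)|\ge h^2\qquad\text{for small }h.\tag{6.2}$$

*Step 3: $q_h$ has size $h^2$ on a set of fixed measure.* Let $B_h$ be the part of $D_1$ covered by triangles that do not meet $D_0$. For small $h$, we have $W_h(v_h)=1+q_h$ on $B_h$, and $\psi$ vanishes outside $B_h$.

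In $D_1$, the function $e_h$ vanishes wherever $W_h(v_h)\ge1$. Now $W_h(v_h)\to w^*$ in $L^2$, and $w^*>1$ in $D_0$. Hence the part of $D_1\setminus B_h$ where $e_h\ne0$ has measure $o(1)$. By the Cauchy–Schwarz inequality,
$$\|e_h\|_{L^1(D_1)}\le\|q_h\|_{L^1(B_h)}+o(h^2).$$
Test (6.1) with $\psi$, and use (6.2) and $(K_he_h,\psi)=(e_h,K\psi)+o(h^2)$. This gives $\|q_h\|_{L^1(B_h)}\ge c_1h^2$ for some $c_1>0$.

Put $b_1=c_1/4$ and $b_2=4C_1^2/c_1$. The sets $\{|q_h|<b_1h^2\}$ and $\{|q_h|>b_2h^2\}$ each contribute at most $c_1h^2/4$ to this $L^1$-norm. Therefore there are a sign $\varsigma_h\in\{-1,1\}$ and a set $Z_h\subset B_h$ with
$$|Z_h|\ge\frac{c_1}{4b_2},\qquad b_1h^2\le\varsigma_hq_h\le b_2h^2\quad\text{on }Z_h .$$

*Step 4: the Newton step.* Let $s=\frac12(\mathrm{id}-S)^{-1}Lw_0$, so that $Ks=w_0$, and put
$$v_h^0=v_h-4\varsigma_hb_2h^2\,\Pi_hs .$$
By Lemma 3.1, $K_h\Pi_hs\to w_0$ uniformly. For small $h$, the values $W_h(v_h^0)$ and $W_h(v_h)$ on $Z_h$ therefore lie close to $1$ and on opposite sides of it. Hence the first bracket in (3.2) has modulus $|q_h|\ge b_1h^2$ on $Z_h$. The second bracket vanishes, because $W_h$ is affine. We conclude that
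$$\|v_h^1-v_h\|\ge\tfrac12b_1h^2|Z_h|^{1/2},\qquad0<\|v_h^0-v_h\|\le4b_2\|s\|h^2,$$
which proves the assertion. $\square$

For the same desired state, Theorem 4.1 gives (4.1) for all but countably many $\varepsilon$, and hence for parameters arbitrarily close to $1$. We do not know whether Theorem 4.1 extends to nonlinearities that depend on $x$ or are not analytic.

## REFERENCES

[1] E. L. Allgower, K. Böhmer, F. A. Potra, and W. C. Rheinboldt. A mesh-independence principle for operator equations and their discretizations. *SIAM J. Numer. Anal.*, 23:160–169, 1986.

[2] N. Arada, E. Casas, and F. Tröltzsch. Error estimates for the numerical approximation of a semilinear elliptic control problem. *Comput. Optim. Appl.*, 23:201–229, 2002.

[3] E. Bierstone and P. D. Milman. Semianalytic and subanalytic sets. *Publ. Math. IHÉS*, 67:5–42, 1988.

[4] Yu. A. Brudnyi and M. I. Ganzburg. On an extremal problem for polynomials in $n$ variables. *Math. USSR Izv.*, 7:345–356, 1973.

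[5] A. Carbery, M. Christ, and J. Wright. Multidimensional van der Corput and sublevel set estimates. *J. Amer. Math. Soc.*, 12:981–1015, 1999.

[6] E. Casas and M. Mateos. Convergence analysis of the semismooth Newton method for sparse control problems governed by semilinear elliptic equations. *SIAM J. Control Optim.*, 62, 2024.

[7] L. van den Dries and C. Miller. Geometric categories and o-minimal structures. *Duke Math. J.*, 84:497–540, 1996.

[8] D. Gilbarg and N. S. Trudinger. *Elliptic Partial Differential Equations of Second Order.* Springer, Berlin, second edition, 1983.

[9] P. Grisvard. *Elliptic Problems in Nonsmooth Domains.* Pitman, Boston, 1985.

[10] M. Hintermüller, K. Ito, and K. Kunisch. The primal-dual active set strategy as a semismooth Newton method. *SIAM J. Optim.*, 13:865–888, 2003.

[11] M. Hintermüller, F. Tröltzsch, and I. Yousept. Mesh-independence of semismooth Newton methods for Lavrentiev-regularized state constrained nonlinear optimal control problems. *Numer. Math.*, 108:571–603, 2008.

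[12] M. Hintermüller and M. Ulbrich. A mesh-independence result for semismooth Newton methods. *Math. Program.*, 101:151–184, 2004.

[13] C. Meyer, A. Rösch, and F. Tröltzsch. Optimal control of PDEs with regularized pointwise state constraints. *Comput. Optim. Appl.*, 33:209–228, 2006.

[14] L. A. Oganesyan and L. A. Rukhovets. Study of the rate of convergence of variational difference schemes for second-order elliptic equations in a two-dimensional field with a smooth boundary. *USSR Comput. Math. Math. Phys.*, 9:158–183, 1969.

[15] I. P. A. Papadopoulos and M. Hintermüller. Mesh-dependent iteration count growth in primal-dual active set strategies. Preprint, arXiv:2607.26622, 2026.

[16] P.-A. Raviart and J.-M. Thomas. *Introduction à l'analyse numérique des équations aux dérivées partielles.* Masson, Paris, 1983.

[17] A. Schiela. A simplified approach to semismooth Newton methods in function space. *SIAM J. Optim.*, 19:1417–1432, 2008.

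[18] J. E. Spingarn and R. T. Rockafellar. The generic nature of optimality conditions in nonlinear programming. *Math. Oper. Res.*, 4:425–430, 1979.

[19] M. Ulbrich. *Semismooth Newton Methods for Variational Inequalities and Constrained Optimization Problems in Function Spaces.* SIAM, Philadelphia, 2011.

[20] D. Wachsmuth. A globalized inexact semismooth Newton method for strongly convex optimal control problems. Preprint, arXiv:2503.21612, 2025.
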